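# A Sharp Upper Bound on the Degrees of Freedom in Low Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counting free parameters is known to understate the degrees of freedom of the rank constrained estimator of a Gaussian mean matrix. This paper determines by how much. We show that if an $m_1\times m_2$ mean has rank at most $K$, then the rank $K$ estimator has at most $K(\sqrt{m_1-K/2}+\sqrt{m_2-K/2})^2$ degrees of freedom, and hence at most twice as many degrees of freedom as free parameters. The bound holds for every matrix size, rank and signal strength, and the factor two cannot be improved. Pure noise is the worst case among means of rank at most one, but not in general. When the rank is misspecified, we find the exact order of the worst case degrees of freedom. As a consequence, we obtain improved finite sample risk bounds for the truncated singular value decomposition and reduced rank regression.

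**Keywords:** Degrees of freedom, noncentral Wishart distribution, reduced rank regression, singular value decomposition, Stein's identity, zonal polynomials.

## 1 Introduction

The truncated singular value decomposition is the least squares estimator of a low rank matrix, and it underlies principal component analysis and reduced rank regression. Its complexity is customarily measured by the number of free parameters in a matrix of the fitted rank. The optimism of the fit, however, is governed by the degrees of freedom in the sense of Stein (1981) and Efron (2004), and the two quantities are different.

Yuan (2011) and Mukherjee, Chen, Wang and Zhu (2015) found an unbiased estimator of these degrees of freedom. The regularity conditions behind it were later verified by Hansen (2018) and Mazumder and Weng (2020). The estimator equals the parameter count plus a positive correction, so the count is always too small. The correction is unbounded, because it has a pole where the last retained singular value meets the first discarded one. Its expectation is unbounded too if the mean is unrestricted, as happens for every nonconvex least squares problem (Janson, Fithian and Hastie, 2015). This leaves a basic question: how wrong can the count be when the low rank model is right?

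The available answers are asymptotic. Mukherjee et al. (2015) observed that the correction vanishes when the signal is strong. The closest result to ours is that of Bigot, Deledalle and Féral (2017). In the spiked model, where the rank stays fixed and the dimensions grow proportionally, they obtained an asymptotic upper bound of $(\sqrt{m_1}+\sqrt{m_2})^2$ per retained component. Gavish and Donoho (2014) computed the limiting risk in the same model. Finite sample results, such as those of Bunea, She and Wegkamp (2011) and Luo, Han and Zhang (2021), concern the risk. They rest on deterministic perturbation inequalities, which lose a constant factor under Gaussian noise.

We show that under a correct model the count is never wrong by more than a factor of two, and that two is the best constant. Our bound is smaller than the asymptotic one just mentioned, yet it needs no limit, no separation of singular values and no restriction on the rank. We also determine how fast the degrees of freedom can grow as the mean moves away from the model.

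The proofs integrate by parts against the joint density of the singular values, a device familiar from covariance estimation (Sheena, 1995) and from the loop equations of random matrix theory (Johansson, 1998). Here the test functions have poles, so a boundary term appears. We use two identities in which this term enters with opposite signs. The rank of the mean enters through an inequality for zonal polynomials.

Section 2 states the results for the canonical problem. Section 3 draws consequences for the risk and for multivariate regression, and Section 4 evaluates the bounds in two examples. Proofs are collected in Section 5.

## 2 The Canonical Problem

We observe $Y=M+E\in\mathbb R^{m_1\times m_2}$, where $m_1\le m_2$ and the entries of $E$ are independent $\mathrm N(0,\tau^2)$ variables. Let $Y=\sum_i\sigma_i\mathbf u_i\mathbf v_i^{\mathsf T}$ be its singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_{m_1}$. The rank constrained estimator is
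$$\hat M=\sum_{k=1}^K\sigma_k\mathbf u_k\mathbf v_k^{\mathsf T}.$$
We assume throughout that $1\le K<m_1$, since $\hat M=Y$ when $K=m_1$.

### 2.1 Degrees of Freedom and the Parameter Count

Write
$$\mathrm{df}_K(M)=\tau^{-2}\,\mathbb E\langle\hat M,E\rangle,\qquad d_K=K(m_1+m_2-K)$$
for the degrees of freedom and the number of free parameters. The formula discussed in the introduction is
$$\mathrm{df}_K(M)=d_K+2\,\mathbb E\sum_{k=1}^K\sum_{l=K+1}^{m_1}\frac{\sigma_l^2}{\sigma_k^2-\sigma_l^2}.\tag{1}$$
It gives $\mathrm{df}_K(M)\ge d_K$ for every $M$. Our concern is the opposite direction.

### 2.2 Degrees of Freedom under a Correct Model

**Theorem 1** *If $\mathrm{rank}(M)\le K$, then*
$$\mathrm{df}_K(M)\le K\left(\sqrt{m_1-K/2}+\sqrt{m_2-K/2}\right)^2\le 2d_K.\tag{2}$$

The middle expression equals $d_K+2K\sqrt{(m_1-K/2)(m_2-K/2)}$. The second inequality is therefore the inequality between the geometric and arithmetic means.

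Theorem 1 has two practical implications. First, a $C_p$ statistic that charges $2d_K$ degrees of freedom is conservative in expectation whenever the fitted rank is large enough. Second, $\mathrm{df}_K(M)/d_K\to1$ as $m_1/m_2\to0$, uniformly over $K$ and over all means of rank at most $K$. For very elongated matrices the count is thus accurate even when the signal is weak.

Neither the lower nor the upper bound can be improved by a constant factor.

**Theorem 2** *(a) If $\mathrm{rank}(M)=K$, then $\mathrm{df}_K(tM)\to d_K$ as $t\to\infty$.*

*(b) Suppose that $m_1\to\infty$, $m_1/m_2\to\beta\in(0,1]$ and $K/m_1\to0$. Then the ratio of $\mathrm{df}_K(0)$ to the middle expression in (2) tends to one. In particular, $\mathrm{df}_K(0)/d_K\to2$ when $\beta=1$.*

Note that $\mathrm{df}_K(0)$ is the expected sum of the $K$ largest eigenvalues of a standard Wishart matrix. Mandel (1971) proposed such expectations as degrees of freedom for multiplicative interaction models. Theorem 2 may suggest that a signal can only lower the degrees of freedom, which would reduce Theorem 1 to the case $M=0$. This is true for signals of rank one and false in general.

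**Theorem 3** *(a) Among matrices of rank at most one, $\mathrm{df}_K(M)$ is a nonincreasing function of $\|M\|_{\mathrm F}$.*

*(b) If $K>(m_1m_2+2)/(m_1+m_2+1)$, then $\mathrm{df}_K(M)>\mathrm{df}_K(0)$ for some $M$ of rank $K$.*

Part (b) already applies to $3\times3$ matrices with $K=2$.

### 2.3 Degrees of Freedom under an Incorrect Model

For a general mean, let
$$b=\min\{\|M-A\|_{\mathrm F}:\mathrm{rank}(A)\le K\}$$
be its distance from the model.

**Theorem 4** *For every $M$,*
$$\mathrm{df}_K(M)\le 2d_K+9K+\sqrt5\,Kb/\tau.\tag{3}$$
*Conversely, if $2K\le m_1$, then for every $b\ge0$ there is an $M$ at distance $b$ from the model with $\mathrm{df}_K(M)\ge Kb/(\sqrt6\,\tau)$.*

For $2K\le m_1$, the largest degrees of freedom at distance $b$ are therefore of exact order $d_K+Kb/\tau$. The price of misspecification does not depend on the size of the matrix.

## 3 Related Problems

### 3.1 Risk of the Rank Constrained Estimator

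**Corollary 5** *If $\mathrm{rank}(M)\le K$, then*
$$d_K\le\tau^{-2}\,\mathbb E\|\hat M-M\|_{\mathrm F}^2\le d_K+4K\sqrt{(m_1-K/2)(m_2-K/2)}\le3d_K.\tag{4}$$
*For every $M$,*
$$\mathbb E\|\hat M-M\|_{\mathrm F}^2\le b^2+2\sqrt5\,Kb\tau+(3d_K+18K)\tau^2.\tag{5}$$

For $M$ of rank $K$, Luo et al. (2021) showed that $\|\hat M-M\|_{\mathrm F}^2$ is at most five times the sum of the $K$ largest squared singular values of $E$, and that five is optimal for deterministic perturbations. In expectation their bound is $5\tau^2\mathrm{df}_K(0)$. This is always at least $5\tau^2d_K$, and it approaches $10\tau^2d_K$ for large square matrices of small rank. Thus (4) improves on it at every size.

We do not know whether the constant three in (4) is optimal. The limiting risk found by Gavish and Donoho (2014) shows that it cannot be lowered below $5/2$.

In (5) the cross term has order $Kb\tau$. Arguments based on the operator norm of the noise, such as that of Bunea et al. (2011), give order $\sqrt{Km_2}\,b\tau$.

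### 3.2 Reduced Rank Regression

Consider the model $Y=XM+E$ with $q$ responses, a fixed design $X$ of rank $r$, and independent $\mathrm N(0,\tau^2)$ errors. Let $\hat M^{\mathrm{RR}}$ minimize $\|Y-XA\|_{\mathrm F}$ subject to $\mathrm{rank}(A)\le K$, where $K<\min(r,q)$. Its degrees of freedom are $\tau^{-2}\mathbb E\langle X\hat M^{\mathrm{RR}},E\rangle$.

**Corollary 6** *The bounds (2)–(5) hold for reduced rank regression, with $m_1=\min(r,q)$, $m_2=\max(r,q)$, and with $XM$ and $X\hat M^{\mathrm{RR}}$ in place of $M$ and $\hat M$. In particular, if $\mathrm{rank}(XM)\le K$, the degrees of freedom are at most $2K(r+q-K)$, whatever the design.*

## 4 Numerical Examples

We evaluate the bounds at two problem sizes considered by Yuan (2011), that of his first simulation and that of his gene expression data. The ranges below follow from (1), (2) and (4), and hold for every mean of rank at most $K$.

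| $m_1\times m_2$ | $K$ | Degrees of freedom | Risk divided by $\tau^2$ |
|---|---|---|---|
| $50\times50$ | 5 | 475 to 950 | 475 to 1,425 |
| $117\times13{,}666$ | 21 | 289,002 to 339,652 | 289,002 to 390,302 |

At the second size, the degrees of freedom exceed the count by less than 18%, however weak the signal may be.

## 5 Proofs

We take $\tau=1$. The indices $k,j$ range over $\{1,\dots,K\}$, the indices $l,l'$ over $\{K+1,\dots,m_1\}$, and $i,i'$ over $\{1,\dots,m_1\}$. Put
$$n_1=m_1-K,\qquad n_2=m_2-K,\qquad \nu=n_1n_2,\qquad w=n_1+n_2,$$
so that $d_K=K(w+K)=m_1m_2-\nu$.

### 5.1 Auxiliary Results

Write $x_i=\sigma_i^2$. On $\sigma_1>\dots>\sigma_{m_1}>0$ the singular values have density (James, 1964)
$$p(\sigma)\propto L(\sigma)\prod_i\sigma_i^{m_2-m_1}e^{-x_i/2}\prod_{i<i'}(x_i-x_{i'}),\qquad L(\sigma)=\iint\exp\Big(\sum_i\sigma_i\mathbf u_i^{\mathsf T}M\mathbf v_i\Big)\,dU\,dV.$$
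Here $dU$ and $dV$ are Haar probability measures on the orthogonal groups, and $\mathbf u_i,\mathbf v_i$ are the columns of $U,V$. Define
$$D_i=\sigma_i\frac{\partial}{\partial\sigma_i}=2x_i\frac{\partial}{\partial x_i},\qquad a_i=D_i\log L,\qquad t_i=x_i-a_i.$$
Given $\sigma$, the singular vectors have density proportional to the integrand of $L$. Hence $t_i=\mathbb E(\sigma_i\mathbf u_i^{\mathsf T}E\mathbf v_i\mid\sigma)$, and $\mathrm{df}_K(M)=\mathbb E\sum_kt_k$.

The function $\log L$ is convex on $\mathbb R^{m_1}$, has bounded first and second derivatives, and is invariant under permutations and sign changes. It follows that $a_1\ge\dots\ge a_{m_1}\ge0$ and $D_ia_i\ge a_i$. Therefore
$$D_kt_k\le x_k+t_k,\qquad\frac{t_k-t_j}{x_k-x_j}\le1.\tag{6}$$

We also write
$$h_{kl}=\frac{x_l}{x_k-x_l},\qquad h_k=\sum_lh_{kl},\qquad h=\sum_kh_k,\qquad S_k=\sum_lh_{kl}^2,$$
$$z=x_{K+1},\qquad\rho_k=z/x_k,\qquad\mathrm{RSS}=\sum_lx_l.$$
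Note that $h_{kl}$ increases with $k$, and that $h_{kl}\le h_{k,K+1}=\rho_k/(1-\rho_k)$. We shall use repeatedly that
$$(1-\rho_k)S_k\le\rho_kh_k,\qquad D_kh_{kl}=-D_lh_{kl}=-2h_{kl}(1+h_{kl}).\tag{7}$$

The Vandermonde factor in $p$ cancels the denominator of any $h_{kl}$, and of any product of two distinct such terms. Hence $h_k$ and $h_k^2-S_k$ are integrable. So is $S_k$ for $k<K$, because $S_k\le\sum_lh_{kl}h_{Kl}$. The variable $S_K$ is not integrable, and it will appear under expectations only within integrable combinations.

The product $p\,h_{K,K+1}$ extends continuously to the face $\sigma_K=\sigma_{K+1}$. Let
$$\Phi=\int_{\sigma_K=\sigma_{K+1}}\sigma_K\,p\,h_{K,K+1}\prod_{i\ne K}d\sigma_i\in[0,\infty).$$

**Lemma 7** *Let each $\phi_i$ be an affine function of the $h_{kl}$ whose coefficients are polynomials in the $\rho_k$ and $t_k$. Suppose that $(\phi_K-\phi_{K+1})/h_{K,K+1}$ tends to a constant $c$ at the interior points of the face $\sigma_K=\sigma_{K+1}$. Then*
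$$\mathbb E\sum_i\phi_it_i=\mathbb E\,\mathcal D\phi+c\,\Phi,$$
*where*
$$\mathcal D\phi=\sum_i\{D_i\phi_i+(m_2-m_1+1)\phi_i\}+2\sum_{i<i'}\frac{x_i\phi_i-x_{i'}\phi_{i'}}{x_i-x_{i'}}.$$

*Proof.* Differentiation gives
$$\sum_i\frac{\partial(\sigma_i\phi_ip)}{\partial\sigma_i}=p\Big(\mathcal D\phi-\sum_i\phi_it_i\Big).$$
The poles of $\phi_i$ are cancelled by $p$, and $\rho_k$ and $D_i\rho_k$ are bounded. Each term on the left is therefore bounded by a polynomial times $\exp(-|\sigma|^2/2+\|M\|_{\mathrm F}|\sigma|)$.

Integrate the $i$th term first in $\sigma_i$, between its neighbors. The function $\sigma_i\phi_ip$ vanishes at zero, at infinity, and at every collision other than $\sigma_K=\sigma_{K+1}$. At that collision the terms $i=K$ and $i=K+1$ contribute $-c\Phi$ in total. ∎

Taking $\phi_i=\mathbb I(i\le K)$ recovers (1), that is, $\mathrm{df}_K(M)=d_K+2\mathbb Eh$. Taking $\phi_i=\mathbb I(i>K)$ gives $\mathcal D\phi=\nu-2h$, so
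$$\mathbb E\sum_la_l=\mathbb E\,\mathrm{RSS}-\nu+2\mathbb Eh.\tag{8}$$
For later use, if $\phi_k=\rho_k\psi_k$ and $\phi_l=0$, then
$$\mathcal D\phi=\sum_k\rho_k\{D_k\psi_k+(w-1+2h_k)\psi_k\}+2z\sum_{k<j}\frac{\psi_k-\psi_j}{x_k-x_j}.\tag{9}$$

The next lemma bounds the quantity
$$\Lambda=\mathbb E\Big[\sum_k(h_k^2-S_k)+2\sum_{k<K}S_k\Big]+2\Phi,$$
which serves as a substitute for the infinite second moment $\mathbb E\sum_kh_k^2$.

**Lemma 8** *For every $M$,*
$$\Lambda\le K\,\mathbb E\,\mathrm{RSS}+2\mathbb Eh-\mathbb E\sum_{k,l}(a_k-a_l)h_{kl}.$$

*Proof.* Apply Lemma 7 to $\phi=\sum_{k,l}h_{kl}(e_k-e_l)$, where the $e_i$ are the coordinate vectors. Here $c=2$, and
$$\sum_i\phi_it_i=K\,\mathrm{RSS}-\sum_{k,l}(a_k-a_l)h_{kl}.$$
By (7), a single summand of $\phi$ contributes
$$\mathcal D\{h_{kl}(e_k-e_l)\}=-2h_{kl}-2\sum_{i\ne k,l}\frac{x_lx_i}{(x_k-x_i)(x_l-x_i)}.$$
The terms indexed by $(k,l,i=l')$ and $(k,l',i=l)$ add up to $2h_{kl}h_{kl'}$. Those indexed by $(k,l,i=j)$ and $(j,l,i=k)$ add up to $2h_{kl}h_{jl}$. Thus
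$$\mathcal D\phi=-2h+\sum_k(h_k^2-S_k)+2\sum_{k<j}\sum_lh_{kl}h_{jl}.$$
In the last sum keep only $j=K$, and use $h_{Kl}\ge h_{kl}$. ∎

The rank of $M$ enters through the following pointwise inequality.

**Lemma 9** *If $\mathrm{rank}(M)\le K$, then $\sum_k(a_k-a_l)h_{kl}\ge a_l$ for every $l>K$.*

*Proof.* Fix $l$, let $I=\{1,\dots,K,l\}$, and regard $L$ as a function of $(x_i)_{i\in I}$. Write $L_i=\partial L/\partial x_i$, so that $a_i=2x_iL_i/L$. Since
$$(x_kL_k-x_lL_l)h_{kl}=x_lL_l+x_kx_l\frac{L_k-L_l}{x_k-x_l},$$
the claim is equivalent to
$$\sum_kx_kx_l\frac{L_k-L_l}{x_k-x_l}\ge-(K-1)x_lL_l.\tag{10}$$
This inequality is preserved under positive mixtures of functions $L$.

In the integral defining $L$, rotate the columns of $U$ and of $V$ indexed by $I$ by independent Haar orthogonal matrices of order $K+1$. This changes neither the measure nor the terms with $i\notin I$. It exhibits $L$ as a positive mixture of the functions
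$$L_A=\iint\exp\mathrm{trace}(A^{\mathsf T}O\Sigma\tilde O^{\mathsf T})\,dO\,d\tilde O,\qquad\Sigma=\mathrm{diag}(\sigma_i:i\in I),$$
where $A=(\mathbf u_i^{\mathsf T}M\mathbf v_{i'})_{i,i'\in I}$ has rank at most $K$.

We use two classical facts about the zonal polynomials $C_\kappa$, indexed by partitions $\kappa$ with at most $K+1$ parts. First,
$$L_A=\sum_\kappa c_\kappa C_\kappa(AA^{\mathsf T})C_\kappa(\Sigma^2)$$
is an entire series with constants $c_\kappa>0$ (Muirhead, 1982, Theorems 7.2.5 and 7.4.1). Second, if $q_1\ge q_2\ge\cdots$ are the column lengths of $\kappa$ and $O_q$ consists of the first $q$ columns of $O$, then $C_\kappa(X)$ is a positive multiple of
$$\int F_O(X)\,dO,\qquad F_O(X)=\prod_\alpha\det(O_{q_\alpha}^{\mathsf T}XO_{q_\alpha})\tag{11}$$
(Faraut and Korányi, 1994, Section XI.3). By (11), $C_\kappa(AA^{\mathsf T})$ is nonnegative, and it vanishes if $q_1>K$. It therefore suffices to prove (10) for $L=\int F_O(\Sigma^2)\,dO$ with all $q_\alpha\le K$.

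Let $P^\alpha$ be the orthogonal projection onto the column space of $\Sigma O_{q_\alpha}$. The ranges of these projections decrease with $\alpha$. Differentiating the determinants gives
$$x_lL_l=\int F_O(\Sigma^2)\sum_\alpha P^\alpha_{ll}\,dO.\tag{12}$$

Now let $X_\epsilon=\Sigma\{\mathbf I+\epsilon(e_ke_l^{\mathsf T}+e_le_k^{\mathsf T})\}\Sigma$. This perturbation raises the eigenvalue $x_k$ by $\epsilon^2x_kx_l/(x_k-x_l)+O(\epsilon^4)$ and lowers $x_l$ by the same amount. It multiplies the $\alpha$th determinant in (11) by
$$1+2\epsilon P^\alpha_{kl}-\epsilon^2\{P^\alpha_{kk}P^\alpha_{ll}-(P^\alpha_{kl})^2\}.$$
The integral in (11) depends only on the eigenvalues of $X$. Comparing coefficients of $\epsilon^2$, we obtain
$$x_kx_l\frac{L_k-L_l}{x_k-x_l}=\int F_O(\Sigma^2)\Big[4\sum_{\alpha<\alpha'}P^\alpha_{kl}P^{\alpha'}_{kl}-\sum_\alpha\{P^\alpha_{kk}P^\alpha_{ll}-(P^\alpha_{kl})^2\}\Big]dO.$$
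Sum this over $k$, that is, over all of $I\setminus\{l\}$. Because $P^\alpha P^{\alpha'}=P^{\alpha'}$ for $\alpha\le\alpha'$ and $\mathrm{trace}(P^\alpha)=q_\alpha$,
$$\sum_kP^\alpha_{kl}P^{\alpha'}_{kl}=P^{\alpha'}_{ll}(1-P^\alpha_{ll})\ge0,\qquad\sum_k\{P^\alpha_{kk}P^\alpha_{ll}-(P^\alpha_{kl})^2\}=(q_\alpha-1)P^\alpha_{ll}.$$
Together with $q_\alpha\le K$ and (12), this proves (10). ∎

The last lemma is a standard interlacing argument; see Schott (1984) for its use in tests of dimensionality. We write $\|\cdot\|$ for the operator norm.

**Lemma 10** *Let $G$ be an $n_1\times n_2$ standard Gaussian matrix. Then*
$$\mathbb E\,\mathrm{RSS}\le\nu+b^2,\qquad(\mathbb Ez)^{1/2}\le(\mathbb E\|G\|^2)^{1/2}+b.$$

*Proof.* We may take $M$ diagonal with nonincreasing nonnegative entries. Let the columns of $V_0$ be an orthonormal basis of the null space of the first $K$ rows of $Y$, chosen as a function of those rows. Then $YV_0$ consists of $K$ zero rows and a block $B+G$, where $\|B\|_{\mathrm F}\le b$ and $G$ is standard Gaussian and independent of $B$. By Cauchy interlacing, the singular values $\sigma_{K+1},\dots,\sigma_{m_1}$ are bounded termwise by those of $B+G$. Both claims follow. ∎

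### 5.2 Proof of Theorem 1

Let
$$y=\sqrt{(n_1+K/2)(n_2+K/2)}.$$
By (1), we must show that $\mathbb Eh\le Ky$. Lemmas 8 and 9, identity (8) and Lemma 10 give
$$\Lambda\le(K-1)\,\mathbb E\,\mathrm{RSS}+\nu\le K\nu.\tag{13}$$

*The case $K=1$.* By Theorem 3(a), whose proof in Section 5.4 is independent of this one, we may take $M=0$. Then $t_1=x_1$ and $\mathbb Ex_1=d_1+2\mathbb Eh$. Apply Lemma 7 with $\phi_1=x_1+2h$ and $\phi_l=0$. Here $c=2$ and
$$\mathcal D\phi=2x_1-4(h+S_1)+(d_1+2h)(x_1+2h).$$
Therefore
$$\mathbb Ex_1^2=(d_1+2)\mathbb Ex_1+(2d_1-4)\mathbb Eh+4\mathbb E(h^2-S_1)+2\Phi.$$
The last two terms add up to at most $4\Lambda\le4\nu$. Substituting for $\mathbb Ex_1$ yields
$$4(\mathbb Eh)^2\le4\nu+2d_1-\mathrm{var}(x_1).$$
Since $x_1/\|E\|_{\mathrm F}^2$ is independent of $\|E\|_{\mathrm F}^2$, we have $\mathrm{cov}(x_1,\|E\|_{\mathrm F}^2)=2\mathbb Ex_1\ge2m_2$. The Cauchy–Schwarz inequality then gives $\mathrm{var}(x_1)\ge2m_2/m_1>1$. As $4\nu+2d_1-1=4y^2$, the case $K=1$ follows.

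In particular, we have shown that an $n_1\times n_2$ standard Gaussian matrix satisfies
$$\mathbb E\|G\|^2\le\left(\sqrt{n_1-1/2}+\sqrt{n_2-1/2}\right)^2\tag{14}$$
whenever $2\le n_1\le n_2$. For $n_1=1$ this is immediate, since the left side is $n_2$.

*The case $K\ge2$.* We record four facts about $y$:
$$n_1\le y,\qquad w\ge2y-K,\qquad\nu=y^2-\frac{Kw}2-\frac{K^2}4,\qquad\mathbb Ez\le w+2y-K-2.\tag{15}$$
The last follows from Lemma 10, (14), and the inequality
$$y\ge\sqrt{(n_1-1/2)(n_2-1/2)}+(K+1)/2.$$

Apply Lemma 7 and (9) with
$$\psi_k=t_k+2h_k+\gamma,\qquad\gamma=2-4y-w.$$
Again $c=2$. The terms $2\rho_kh_kt_k$ on the two sides cancel. For $k<j$,
$$z\,\frac{h_k-h_j}{x_k-x_j}=-\rho_k\sum_l(1+h_{kl})h_{jl}\le-\rho_k(h_k+S_k).$$
We keep these negative terms only for $j=K$. Using (6) and (7), we get
$$\begin{aligned}\mathbb E\sum_k\rho_k\{t_k^2+(\gamma-w)t_k\}\le{}&K^2\mathbb Ez+\mathbb E\sum_k\rho_k\{4h_k^2-4S_k-(8y+2)h_k+(w-1)\gamma\}\\&-4\,\mathbb E\sum_{k<K}\rho_k(h_k+S_k)+2\Phi.\end{aligned}$$
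Now $t_k^2+(\gamma-w)t_k\ge-(\gamma-w)^2/4$, and $(\gamma-w)^2/4+(w-1)\gamma=4y^2+w-1$. Hence
$$0\le\frac{K^2}4\mathbb Ez+\mathbb E\sum_k\rho_k\Big\{(h_k-y)^2-S_k-\frac{h_k}2+\frac{w-1}4\Big\}-\mathbb E\sum_{k<K}\rho_k(h_k+S_k)+\frac\Phi2.$$

Add this to $\Lambda\le K\nu$, and discard the net term $3\Phi/2\ge0$ on the left. The result is
$$\Big(2y-\frac12\Big)\mathbb Eh+\mathbb E\sum_kB_k\le Ky^2+K\nu+\frac{K(w-1)}4+\frac{K^2}4\mathbb Ez,\tag{16}$$
where
$$B_k=(1-\rho_k)\Big\{(h_k-y)^2-S_k+\frac{w-1}4\Big\}+\frac{1+\rho_k}2h_k+\mathbb I(k<K)\{2S_k+\rho_k(h_k+S_k)\}.$$

It remains to bound the $B_k$ pointwise. By (7), $B_K\ge0$. For $k<K$, regrouping gives
$$B_k=(1-\rho_k)\Big\{(h_k-y)^2+S_k+\frac{h_k}2+\frac{w-1}4\Big\}+\rho_k\{3S_k+2h_k\}.$$
Put $\delta=y-h_k$ and $u=\rho_k/(1-\rho_k)$. In the first braces use $S_k\ge h_k^2/n_1\ge h_k^2/y\ge y-2\delta$ and $w\ge2y-K$. In the second use $S_k\ge h_{k,K+1}^2=u^2$. Then
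$$B_k-2y\ge(1-\rho_k)\Big\{\Big(\frac{\delta^2}2-\frac{5\delta}2\Big)+\Big(\frac{\delta^2}2-2u\delta+3u^3\Big)-\frac{K+1}4\Big\}.$$
The first parenthesis is at least $-25/8$, and the second is at least $3u^3-2u^2\ge-3/8$. Thus
$$B_k\ge2y-\frac{K+15}4\qquad(k<K).$$

Insert these bounds into (16), and use (15), first for $\nu$ and $\mathbb Ez$ and then for $w$:
$$\begin{aligned}\Big(2y-\frac12\Big)(\mathbb Eh-Ky)&\le-\frac{K(K-1)}4w+\frac{K^2-3K+4}2y-\frac{2K^3+K^2-13K+15}4\\&\le-(K-2)y-\frac{K^3+2K^2-13K+15}4.\end{aligned}$$
The last cubic equals $5$ at $K=2$. It is positive for $K\ge3$, because then $K^3+2K^2\ge15K$. Hence $\mathbb Eh\le Ky$. ∎

### 5.3 Proof of Theorem 2

(a) The map $Y\mapsto\hat M$ is positively homogeneous. At a matrix $M$ of rank $K$ it is differentiable, and its derivative is the orthogonal projection $\mathcal P$ onto the $d_K$-dimensional tangent space of the rank $K$ matrices. For $Y=tM+E$ we therefore have $\hat M-tM\to\mathcal PE$. Since $\|\hat M-tM\|_{\mathrm F}\le2\|E\|_{\mathrm F}$, dominated convergence gives
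$$\mathrm{df}_K(tM)=\mathbb E\langle\hat M-tM,E\rangle\to\mathbb E\|\mathcal PE\|_{\mathrm F}^2=d_K.$$

(b) When $M=0$, $\mathrm{df}_K(0)=\mathbb E\sum_kx_k\ge K\,\mathbb Ex_K$. Fix $\epsilon\in(0,1)$. By the law of Marchenko and Pastur (1967), the proportion of the $x_i$ exceeding $(1-\epsilon)(\sqrt{m_1}+\sqrt{m_2})^2$ has a positive limit in probability. As $K/m_1\to0$, $x_K$ exceeds this level with probability tending to one. Together with Theorem 1, this proves the claim. ∎

### 5.4 Proof of Theorem 3

(a) By invariance, we may assume that only the first row of $M$ is nonzero. Let $s=\|M\|_{\mathrm F}^2$, and let $B$ consist of the other rows of $Y$. For a unit vector $\mathbf v$ and $\xi\ge0$, let $f(\xi)$ be the expected sum of the $K$ largest eigenvalues of $B^{\mathsf T}B+\xi\mathbf v\mathbf v^{\mathsf T}$. This function is convex and does not depend on $\mathbf v$.

The squared length of the first row of $Y$ is distributed as $\chi^2_{m_2+2J}$, where $J$ is Poisson with mean $s/2$. Therefore
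$$g(s):=\mathbb E\|\hat M\|_{\mathrm F}^2=\mathbb E\,f_J,\qquad f_n:=\mathbb Ef(\chi^2_{m_2+2n}).$$
Convexity gives $f(\xi+\xi_1+\xi_2)-f(\xi+\xi_1)-f(\xi+\xi_2)+f(\xi)\ge0$ for nonnegative arguments. Taking independent chi-squared variables shows that $f_{n+2}-2f_{n+1}+f_n\ge0$, with strict inequality unless $f$ is affine. But $f'(0+)=K/m_2<1$ while $f(\xi)\ge\xi$, so $f$ is not affine. Hence
$$g''(s)=\tfrac14\mathbb E(f_{J+2}-2f_{J+1}+f_J)>0.$$

The function $\|\hat M\|_{\mathrm F}^2=\max_{\mathrm{rank}(A)\le K}\{2\langle Y,A\rangle-\|A\|_{\mathrm F}^2\}$ is convex in $Y$, with gradient $2\hat M$ almost everywhere. Thus $\mathbb E\langle M,\hat M\rangle=sg'(s)$, and
$$\mathrm{df}_K(M)=g(s)-sg'(s).\tag{17}$$
The derivative of the right side is $-sg''(s)\le0$.

(b) The function $\mathrm{df}_K$ is smooth and orthogonally invariant. Differentiating the Gaussian density shows that all its derivatives grow at most linearly. With $\Omega=MM^{\mathsf T}$, its Taylor expansion therefore has the form
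$$\mathrm{df}_K(M)=\mathrm{df}_K(0)+c_1\mathrm{trace}(\Omega)+c_2\mathrm{trace}(\Omega^2)+c_3\{\mathrm{trace}(\Omega)\}^2+O(\|M\|_{\mathrm F}^6).$$
Let $E'$ be an independent copy of $E$. Because $h$ is scale invariant, (1) gives $\mathbb E\,\mathrm{df}_K(\epsilon E')=\mathrm{df}_K(0)$ for all $\epsilon$. Comparing powers of $\epsilon$, we find $c_1=0$ and
$$c_2(m_1+m_2+1)+c_3(m_1m_2+2)=0.$$
The quartic term is thus
$$c_2\big[\mathrm{trace}(\Omega^2)-\theta\{\mathrm{trace}(\Omega)\}^2\big],\qquad\theta=\frac{m_1+m_2+1}{m_1m_2+2}<1.$$
For rank one, comparison with (17) gives $c_2(1-\theta)=-g''(0)/2$, so $c_2<0$. If $\Omega$ has $K$ eigenvalues equal to $s$ and the rest zero, the quartic term is $c_2Ks^2(1-K\theta)$. This is positive when $K\theta>1$, and taking $s$ small completes the proof. ∎

### 5.5 Proof of Theorem 4

Lemma 9 is no longer available. Since $a_k\ge a_l$, however, Lemmas 8 and 10 still give
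$$\Lambda\le K(\nu+b^2)+2\mathbb Eh.\tag{18}$$
The term $K^2\mathbb Ez$ in (16) would now be too large, so we use (9) with a single function $\psi$ for all $k$. Let $\eta=\mathbb Eh/K$, and define
$$T=\sum_k\rho_kD_k,\qquad\xi=\sum_k\rho_kt_k,\qquad W=\sum_k\rho_k(w-1+2h_k),\qquad v=2\rho_K(h_K-\eta).$$
Take $\psi_k=\psi:=\xi-W+2v$. Then $\mathcal D\phi=T\psi+W\psi$ and $c=2$. Since $\psi(\xi-W)=(\xi-W+v)^2-v^2$, Lemma 7 gives
$$0\le\mathbb E(v^2+T\xi-TW+2Tv)+2\Phi.\tag{19}$$

We compute the terms in turn. From (7) and $T\rho_k=-2\rho_k^2$,
$$-TW=\sum_k\rho_k^2\{2(w-1)+8h_k+4S_k\},\qquad2Tv=-8\rho_K^2(2h_K+S_K-\eta).$$
Next, $T=\sum_k(z/\sigma_k)\,\partial/\partial\sigma_k$ and $\xi=Kz-T\log L$. The convexity of $\log L$ therefore gives
$$T\xi=-T^2\log L\le\sum_k\rho_k^2a_k=\sum_k\rho_k^2(x_k-t_k).$$
Lemma 7 and (9) with $\psi_k=\rho_k$, for which $c=0$, show that
$$\mathbb E\sum_k\rho_k^2t_k=\mathbb E\sum_k\rho_k^2(w-3+2h_k)-2\,\mathbb E\sum_{k<j}\rho_k\rho_j.$$
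Substitute into (19), use $\rho_k\le1$, and divide by four:
$$0\le\frac{K(\mathbb Ez+K+w)}4+2\eta+\mathbb E\Big[\rho_K^2\Big\{(h_K-\eta)^2-S_K-\frac52h_K\Big\}+\sum_{k<K}\Big(S_k+\frac32h_k\Big)\Big]+\frac\Phi2.$$

By (7), $(1-\rho_K^2)S_K\le(1+\rho_K)\rho_Kh_K$. The expression in square brackets is hence at most
$$(h_K-\eta)^2-S_K+\sum_{k<K}S_k+\frac32h.$$
On the other hand, writing $h_k^2=(h_k-\eta)^2+2\eta h_k-\eta^2$ in the definition of $\Lambda$ gives
$$\Lambda\ge K\eta^2+\mathbb E\Big[(h_K-\eta)^2-S_K+\sum_{k<K}S_k\Big]+2\Phi.$$
Combining these inequalities with (18), and dividing by $K$, we obtain
$$\eta^2-\frac{11}2\eta\le\nu+b^2+\frac{\mathbb Ez+K+w}4.$$

Now $4\nu\le w^2$, and $\mathbb Ez\le(\sqrt{2w}+b)^2$ by Lemma 10 and (14). Completing the square and using the triangle inequality yields
$$2\eta-\frac{11}2\le\Big(w^2+3w+K+\frac{121}4\Big)^{1/2}+\sqrt5\,b\le w+K+\frac72+\sqrt5\,b,$$
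where the last step uses $w\ge2$ and $K\ge1$. Since $\mathrm{df}_K(M)=K(w+K)+2K\eta$, this is (3).

For the converse, let $M$ have leading block $\mu\mathbf I_{2K}$ and zeros elsewhere, with $\mu=b/\sqrt K$. For an orthogonal matrix $O$ of order $K$, let $A_O$ have leading block
$$\frac\mu2\begin{bmatrix}\mathbf I&O\\O^{\mathsf T}&\mathbf I\end{bmatrix}$$
and zeros elsewhere. Each $A_O$ is a best rank $K$ approximation to $M$, while $\hat M$ is a best rank $K$ approximation to $Y$. Adding the two optimality inequalities gives $\langle\hat M,E\rangle\ge\langle A_O,E\rangle$.

Maximizing over $O$ and taking expectations, we get $\mathrm{df}_K(M)\ge\mu\,\mathbb E\|G\|_*/\sqrt2$, where $G$ is a $K\times K$ standard Gaussian matrix and $\|\cdot\|_*$ is the nuclear norm. By Hölder's inequality,
$$\mathbb E\|G\|_*\ge\frac{(\mathbb E\|G\|_{\mathrm F}^2)^{3/2}}{[\mathbb E\,\mathrm{trace}\{(GG^{\mathsf T})^2\}]^{1/2}}=\frac{K^2}{\sqrt{2K+1}}\ge\frac{K^{3/2}}{\sqrt3}.$$
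Hence $\mathrm{df}_K(M)\ge Kb/\sqrt6$. ∎

### 5.6 Proofs of Corollaries 5 and 6

Expanding the square gives
$$\mathbb E\|\hat M-M\|_{\mathrm F}^2=\mathbb E\,\mathrm{RSS}-m_1m_2+2\,\mathrm{df}_K(M).$$
By Lemma 10 this is at most $b^2-d_K+2\,\mathrm{df}_K(M)$, so the upper bounds in Corollary 5 follow from Theorems 1 and 4. By (8) the same quantity equals $\mathrm{df}_K(M)+\mathbb E\sum_la_l$, which is at least $d_K$.

For Corollary 6 we use the reduction of Yuan (2011) and Mukherjee et al. (2015). Let the columns of $Q$ be an orthonormal basis of the column space of $X$. Then $X\hat M^{\mathrm{RR}}$ is $Q$ times the best rank $K$ approximation to
$$Q^{\mathsf T}Y=Q^{\mathsf T}XM+Q^{\mathsf T}E.$$
This is an $r\times q$ canonical problem whose mean has the same nonzero singular values as $XM$. Its degrees of freedom and risk equal the degrees of freedom and prediction risk of the regression. ∎
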